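\documentclass{amsart}

\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\gJ}{\mathcal J}
\newcommand{\gL}{\mathcal L}
\newcommand{\gR}{\mathcal R}
\newcommand{\gH}{\mathcal H}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{Fast Fourier transforms and the Jacobson radical for finite semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $S$ be any semigroup with $n$ elements, and let $r$ be the dimension of the Jacobson radical of $\C S$, the part of a dataset on $S$ that the irreducible representations do not see. We show that the Fourier transform on $S$, its inverse modulo the radical, and convolution can each be computed by a straight-line program with arbitrary complex constants in $O(n^{1.729}+nr)$ operations. In particular, every finite semigroup with a semisimple algebra has a subquadratic Fourier transform. We also show that some regular semigroups require $\Omega((n^{3/2}+nr)/\log n)$ operations for the transform and for convolution. This determines their worst-case cost up to a factor of $\log n$ whenever $r\geq n^{0.729}$.
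\end{abstract}

\maketitle

\section{Introduction}

The spectral analysis of a dataset starts from its Fourier transform. In \cite{Diaconis}, P.\ Diaconis used the transform on the symmetric group to study ranked data, and in \cite{MalSpectral}, M.\ Malandro carried the method over to the rook monoid and other finite inverse semigroups. There the transform of a function $f$ is found by forming the hierarchical sums
\begin{equation}\label{EqZeta}
\sum_{s\geq t}f(s)
\end{equation}
over the natural partial order and then applying group Fourier transforms to them. Malandro identifies the semisimplicity of the algebra $\C S$ as the feature that makes the theory work, and he closes by asking what can be done for a general finite semigroup $S$, where the irreducible representations lose the Jacobson radical. We take up the computational side of this question. We show that a Fourier transform which loses no information can always be computed in subquadratic time, and that in the worst case each lost dimension costs about one more pass over the data.

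Let $n=|S|$. The direct computation of a Fourier transform takes $O(n^2)$ operations. For groups, C.\ Umans \cite{Umans} has reduced this to $O(n^{\omega/2+\epsilon})$, where $\omega$ is the exponent of matrix multiplication; see \cite{Cheng} for a survey and recent progress. For inverse semigroups, Malandro and D.\ Rockmore \cite{MalRock,MalFFT,MalInversion} used B.\ Steinberg's groupoid basis \cite{Steinberg} to reduce the problem to groups and to the sums (\ref{EqZeta}), and they obtained nearly linear bounds for particular families. Fast algorithms for such sums are known for lattices with few irreducibles \cite{Bjorklund}, semimodular lattices \cite{KKW}, posets of small width \cite{PSP}, and subspace lattices \cite{PW}. Certain diagram algebras are treated in \cite{MRW}. We know of no earlier subquadratic bound for all semigroups with semisimple algebras, or of any general bound in terms of the radical.

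Our results are the following. Operations are counted in straight-line programs whose structure and complex constants may depend on $S$, and $r$ denotes the dimension of the radical of $\C S$.
First, we show in Theorems \ref{ThmFFT} and \ref{ThmInversion} that for every finite semigroup and every $\epsilon>0$, the Fourier transform, its inverse modulo the radical, and convolution can be computed in
\begin{equation}\label{EqMain}
O\left(n^{(8+\omega)/6+\epsilon}+nr\right)
\end{equation}
operations. Since $\omega<2.372$ \cite{VXXZ}, this gives $O(n^{1.729}+nr)$.
Second, we show in Theorem \ref{ThmLower} that among the regular semigroups with at most $n$ elements and radical of dimension at most $r$, some need $\Omega((n^{3/2}+nr)/\log n)$ operations for the transform and for convolution. So (\ref{EqMain}) is optimal up to a factor of $\log n$ when $r\geq n^{0.729}$, and regularity cannot replace semisimplicity as a guarantee of a subquadratic transform.
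Finally, when $r=0$ our bounds leave the worst-case exponent between $3/2$ and $1.729$. We do not close this gap in general. Theorem \ref{ThmThreeHalves} shows that the exponent is $3/2$ for inverse semigroups, and for semigroups whose regular $\gL$- and $\gR$-classes have at most $n^{1/6}$ elements.

The main idea is a version of (\ref{EqZeta}) that makes sense in any semigroup. Given $t$ and $h$ with $tht=t$, we sum $f$ over the elements $s$ with $sht=t=ths$. This condition is preserved by a map on $S$ that depends only on $h$ and moves every element below $h$, so one pass over the data serves many $t$ at once. The indicator function of the condition is also a product of just two matrix coefficients, and this limits the work of converting the sums into Fourier coefficients. The idea of sharing about $\sqrt n$ auxiliary elements among all $t$ comes from the lattice data structure of Munro, Sandlund, and Sinnamon \cite{MSS}. Our lower bound is a counting argument based on \cite{RBG}.

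The paper is arranged as follows. Sections \ref{SecSemigroups} and \ref{SecReps} collect the facts we need about semigroups, their representations, and the model of computation. In Section \ref{SecFFT} we define the hierarchical transform and prove the upper bounds. We prove the lower bound in Section \ref{SecLower} and list open problems in Section \ref{SecConclusion}. Two supporting computations, for a single $\gJ$-class and for inverse semigroups, are given in Appendices \ref{AppClass} and \ref{AppInverse}.

\section{Finite semigroups}
\label{SecSemigroups}

Let $S$ be a semigroup with $n$ elements, and let $S^1$ be $S$ with an identity adjoined. Two elements are $\gJ$-, $\gL$-, or $\gR$-related if they generate the same two-sided, left, or right ideal, and $\gH=\gL\cap\gR$. We write $L_s$, $R_s$, and $H_s$ for the classes of $s$, and $s\leq_\gJ t$ if $s\in S^1tS^1$. This relation partially orders the $\gJ$-classes. For a $\gJ$-class $K$ let $I_K$ be the ideal $\{s:s\leq_\gJ K\}$. We fix a linear order $\prec$ on the $\gJ$-classes such that $K<_\gJ K'$ implies $K\prec K'$.

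\begin{defn}
An {\em associate} of $t\in S$ is an element $h\in S$ with $tht=t$. An element is {\em regular} if it has an associate, and $S$ is regular if all of its elements are.
\end{defn}

The following facts are standard \cite{CP}, \cite[Appendix A]{RS}.
\begin{enumerate}
\item[(F1)] If $st\mathrel\gJ s$ then $st\mathrel\gR s$, and if $ts\mathrel\gJ s$ then $ts\mathrel\gL s$.
\item[(F2)] A $\gJ$-class that contains a regular element consists of regular elements and contains an idempotent. Every regular $u$ has an {\em inverse} $u'$, meaning that $uu'u=u$ and $u'uu'=u'$. We fix one for each regular $u$. Note that $u'\mathrel\gJ u$.
\item[(F3)] Let $e$ be any idempotent in a regular $\gJ$-class $K$. Then $G=H_e=eSe\cap K$ is a group. Choose $a_1,\ldots,a_p$, one from each $\gH$-class in $L_e$, and $b_1,\ldots,b_q$, one from each $\gH$-class in $R_e$. Then $H_{a_i}=a_iG$ and $H_{b_j}=Gb_j$, and every element of $K$ is uniquely of the form $a_igb_j$ with $g\in G$. Each $\gL$-class in $K$ has $p|G|$ elements and each $\gR$-class has $q|G|$.
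\end{enumerate}

\begin{defn}
The {\em width} of a regular $\gJ$-class $K$ is $w(K)=pq|G|^2$, the product of the sizes of an $\gL$-class and an $\gR$-class in $K$. We also put $m(K)=\min(p,q)$.
\end{defn}

Since $|K|=pq|G|$, we have
\begin{equation}\label{EqWidth}
m(K)\leq\sqrt{pq}=|K|/\sqrt{w(K)}.
\end{equation}

\section{Representations and Fourier transforms}
\label{SecReps}

We identify $f:S\rightarrow\C$ with $\sum_sf(s)s\in\C S$, and we call the product in $\C S$ {\em convolution}. Irreducible representations are understood to be nonzero. Let $\Y$ be any complete set of inequivalent, irreducible matrix representations of $\C S$, and let $d_\rho$ be the dimension of $\rho$.

\begin{defn}
The {\em Fourier transform} of $f\in\C S$ is the collection of matrices $\hat f(\rho)=\sum_sf(s)\rho(s)$, for $\rho\in\Y$.
\end{defn}

The Fourier transform maps $\C S$ onto $\bigoplus_\rho M_{d_\rho}(\C)$, and its kernel is the Jacobson radical $\rad\C S$, a nilpotent ideal of dimension
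\[
r=n-\sum_{\rho\in\Y}d_\rho^2.
\]
By Wedderburn's principal theorem \cite{Albert} there is a subalgebra $\A$ with $\C S=\A\oplus\rad\C S$. Fix one. The Fourier transform restricts to an isomorphism on $\A$, whose inverse we call the {\em inverse Fourier transform}. Thus $\A=\bigoplus_\rho\A_\rho$, where $\A_\rho$ corresponds to the summand $M_{d_\rho}(\C)$. If $\C S$ is semisimple then $r=0$ and $\A=\C S$.

\begin{thm}[Clifford, Munn, Ponizovski\u\i; see \cite{GMS}]\label{ThmCMP}
For each $\rho\in\Y$ there is a regular $\gJ$-class $K$, the {\em apex} of $\rho$, such that $\rho(s)\neq0$ if and only if $K\leq_\gJ s$. With $e$ and $G$ as in \textup{(F3)}, restricting $\rho$ to the action of $G$ on the image of $\rho(e)$ gives a bijection from the representations in $\Y$ with apex $K$ to the equivalence classes of irreducible representations of $G$.
\end{thm}

Let $\Y_K$ be the set of $\rho\in\Y$ with apex $K$, and let $r_K=|K|-\sum_{\rho\in\Y_K}d_\rho^2$. Then $r=\sum_Kr_K$, and $r_K=|K|$ when $K$ is not regular.

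\begin{lem}\label{LemSupport}
If $\rho\in\Y_K$, then $\A_\rho\subseteq\C I_K$.
\end{lem}

\begin{proof}
The Fourier transform of $\C I_K$ is an ideal of $\bigoplus_{\gamma\in\Y}M_{d_\gamma}(\C)$ with nonzero $\rho$-component, so it contains the $\rho$-summand. Hence the identity $\varepsilon$ of $\A_\rho$ lies in $\C I_K+\rad\C S$. For large $j$ we get $\varepsilon=\varepsilon^j\in\C I_K+(\rad\C S)^j=\C I_K$.
\end{proof}

An {\em operation} is an addition, subtraction, or multiplication in a straight-line program, applied to inputs, earlier results, or complex constants. As is customary for generalized Fourier transforms, the program and its constants may depend on $S$ and $\Y$, and the work of finding them is not counted. For example, if $\C S=\A\oplus V$ is any decomposition as vector spaces, then the projection onto $V$ has rank $r$, so $f$ can be split into its two components in $O(n+nr)$ operations.

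For the rest of the paper we fix a real number $\theta$ with $\omega<\theta\leq5/2$, and we put
\[
\kappa=(8+\theta)/6.
\]
Note that $\theta>2$, and that $\theta=2.372$ gives $\kappa<1.729$. Implied constants depend only on $\theta$. Two $d\times d$ matrices can be multiplied in $O(d^\theta)$ operations.

\begin{thm}[Umans \cite{Umans}]\label{ThmUmans}
The Fourier transform on any finite group $G$, and its inverse, can be computed in $O(|G|^{\theta/2})$ operations.
\end{thm}

The statement about the inverse follows by transposition \cite{BC}. The choice of bases does not matter, since changing them costs $O(\sum_\sigma d_\sigma^\theta)=O(|G|^{\theta/2})$.

\begin{lem}\label{LemForms}
Let $x_1,y_1,\ldots,x_N,y_N\in\C^d$ be fixed. Given a $d\times d$ matrix $X$, the $N$ values $x_k^TXy_k$ can be computed in $O(d^\theta+Nd^{\theta-1})$ operations.
\end{lem}

\begin{proof}
Compute the vectors $Xy_k$ with $\lceil N/d\rceil$ products of $d\times d$ matrices, and then take $N$ dot products.
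\end{proof}

The next lemma is proved in Appendix \ref{AppClass}.

\begin{lem}\label{LemClass}
Let $K$ be a regular $\gJ$-class with group $G$, and let $m=m(K)$.
\begin{enumerate}
\item[(a)] If $\rho\in\Y_K$ corresponds to the representation $\sigma$ of $G$, then $d_\rho\leq md_\sigma$. Hence $r_K\geq|K|-m^2|G|\geq0$.
\item[(b)] For $f\in\C K$, the matrices $\hat f(\rho)$, $\rho\in\Y_K$, can be computed in $O(|K|^{3/2})$ operations.
\item[(c)] Given any matrices $X_\rho\in M_{d_\rho}(\C)$ for $\rho\in\Y_K$, an element $f\in\C K$ with $\hat f(\rho)=X_\rho$ for all $\rho\in\Y_K$ can be computed in $O(|K|^{3/2})$ operations.
\item[(d)] For $f\in\C S$, the matrices $\hat f(\rho)$, $\rho\in\Y_K$, can be computed in $O(nm+|K|^{3/2})$ operations.
\end{enumerate}
\end{lem}

In particular $0\leq r_K\leq r$ for every $\gJ$-class $K$, and $S$ has at most $r$ nonregular elements.

\section{Fast Fourier transforms}
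\label{SecFFT}

By (\ref{EqWidth}), Lemma \ref{LemClass}(d) handles all classes of large width quickly. The difficulty is that $S$ may have a large number of narrow classes, and we cannot afford a pass over the data for each of them. We reach the narrow classes through an intermediate transform.

\subsection{The hierarchical transform}

\begin{defn}
Let $h$ be an associate of $t$. Define $\delta_{t,h}:S\rightarrow\{0,1\}$ by
\[
\delta_{t,h}(s)=\begin{cases}1&\textup{if }sht=t\textup{ and }ths=t,\\0&\textup{otherwise,}\end{cases}
\]
and extend it linearly to $\C S$. Given an associate $h_t$ for each regular $t$, write $\delta_t=\delta_{t,h_t}$. The {\em hierarchical transform} of $f\in\C S$ for this choice of associates is the collection of numbers $\delta_t(f)$.
\end{defn}

In an inverse semigroup $ht=t^{-1}t$ and $th=tt^{-1}$ for every associate $h$, so $\delta_t(f)$ is the sum (\ref{EqZeta}). In general the transform depends on the associates, and we will use this freedom. We need three properties of the functions $\delta_{t,h}$.

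\begin{lem}\label{LemTriangular}
We have $\delta_{t,h}(t)=1$. If $\delta_{t,h}(s)=1$ and $s\neq t$, then $t<_\gJ s$.
\end{lem}

\begin{proof}
The first claim says that $tht=t$. Suppose $\delta_{t,h}(s)=1$. Then $t=sht\leq_\gJ s$. If $t\mathrel\gJ s$, then $s\in tS^1$ by (F1), so $s=ths=t$.
\end{proof}

Let $\nu=n!$, so that $z^\nu$ is idempotent for every $z\in S$. For $h\in S$ define $\pi_h:S\rightarrow S$ by
\[
\pi_h(s)=(sh)^\nu s=s(hs)^\nu.
\]

\begin{lem}\label{LemPush}
For all $s\in S$ we have $\pi_h(s)\leq_\gJ h$. If $h$ is an associate of $t$, then $\delta_{t,h}(\pi_h(s))=\delta_{t,h}(s)$.
\end{lem}

\begin{proof}
The first claim is clear. Let $z=sh$, so that $\pi_h(s)h=z^{\nu+1}$. If $zt=t$ then $z^{\nu+1}t=t$. Conversely, if $z^{\nu+1}t=t$, then $z^\nu t=z^{2\nu+1}t=z^{\nu+1}t=t$, and so $zt=z^{\nu+1}t=t$. Thus $sht=t$ if and only if $\pi_h(s)ht=t$. By symmetry, $ths=t$ if and only if $th\pi_h(s)=t$.
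\end{proof}

\begin{lem}\label{LemTensor}
Let $t$ lie in the regular $\gJ$-class $K$, and let $h$ be an associate of $t$. There are $\rho_1,\ldots,\rho_k\in\Y$, not necessarily distinct, and vectors $x_i,y_i$ such that $\sum_id_{\rho_i}\leq w(K)$ and
\[
\delta_{t,h}(f)=\sum_{i=1}^kx_i^T\hat f(\rho_i)y_i\qquad\textup{for all }f\in\A.
\]
\end{lem}

\begin{proof}
We use the two Sch\"utzenberger representations at $t$. Let $\lambda(s)$ be the $0$--$1$ matrix indexed by $L_t$ whose $(u,v)$ entry is $1$ exactly when $sv=u$. Let $\mu(s)$ be the $0$--$1$ matrix indexed by $R_t$ whose $(u,v)$ entry is $1$ exactly when $us=v$. Both $\lambda$ and $\mu$ are multiplicative. Since $ht\in L_t$ and $th\in R_t$, we have
\[
\delta_{t,h}(s)=\lambda(s)_{t,ht}\,\mu(s)_{th,t}.
\]
So $\delta_{t,h}$ is a matrix entry of the representation $s\mapsto\lambda(s)\otimes\mu(s)$, which has dimension $w(K)$. Because $\A$ is semisimple, the restriction of this representation to $\A$ is equivalent to a direct sum of a zero representation and restrictions of members of $\Y$. The formula follows.
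\end{proof}

\subsection{Computing the hierarchical transform}

\begin{thm}\label{ThmHierarchical}
In every finite semigroup the associates $h_t$ can be chosen so that the hierarchical transform can be computed in $O(n^{(\theta+1)/2}+nr)$ operations.
\end{thm}

\begin{proof}
{\em Step 1: the choice of associates.} For regular $t$ let
\[
U_t=\{u\in S: u\textup{ is regular and }uu't=tu'u=tu't=t\}.
\]
If $h$ is any associate of $t$ and $u$ is regular with $\delta_{t,h}(u)=1$, then $u\in U_t$. Indeed, $t=uht=thu$ gives $uu't=t=tu'u$ and
\[
tu't=thuu'uht=thuht=tht=t.
\]

Let $\tau=\lceil\sqrt n\ln(2n)\rceil$. If $|U_t|<\tau$, put $h_t=t'$. Then $\delta_t$ is supported on $U_t$ and the nonregular elements, so $\delta_t(f)$ is a sum of fewer than $\tau+r$ values of $f$.

For every other $t$, list $U_t$ so that its $\gJ$-classes appear in $\prec$-increasing order, and let $U_t^*$ consist of the first $\tau$ elements. A sample of $\lceil\sqrt n\rceil$ independent uniform elements of $S$ misses $U_t^*$ with probability at most $\exp(-\tau/\sqrt n)\leq1/(2n)$. So there is a set $Z$ of at most $\lceil\sqrt n\rceil$ regular elements that meets every $U_t^*$. Choose $v_t\in Z\cap U_t^*$ and put $h_t=v_t'$. This is an associate of $t$ because $v_t\in U_t$.

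For the rest of the proof fix $v\in Z$. Let $h=v'$, let $J$ be the $\gJ$-class of $v$ and $h$, and consider the elements $t$ with $v_t=v$.

{\em Step 2: reduction to $J$.} In $O(n)$ operations compute
\[
\phi=\sum_{s\in S}f(s)\pi_h(s).
\]
By Lemma \ref{LemPush}, $\phi\in\C I_J$ and $\delta_t(f)=\delta_t(\phi)$. A regular element $u<_\gJ J$ with $\delta_t(u)=1$ lies in $U_t$ and precedes $v$ in our list, so there are fewer than $\tau$ such elements. There are at most $r$ nonregular ones. The terms of $\delta_t(\phi)$ outside $J$ therefore cost $O(\tau+r)$ operations for each $t$. It remains to compute
\begin{equation}\label{EqTop}
\sum_{u\in J}\delta_t(u)\phi(u).
\end{equation}

{\em Step 3: the shape of $\delta_t$ on $J$.} Apply (F3) to $J$ with the idempotent $e=vh$. We have $he=h$, and $et=t$ because $v\in U_t$. Call $i$ {\em good} if $ea_i\in G$, and call $j$ {\em good} if $b_jh\in G$. For good indices replace $a_i$ by $a_i(ea_i)^{-1}$ and $b_j$ by $(b_jh)^{-1}b_j$, so that
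\[
ea_i=e\quad\textup{and}\quad b_jh=e.
\]

Suppose $u=a_igb_j$ lies in the image of $\pi_h$. From $u=(sh)^\nu s$ we get $(uh)^\nu u=u$, so $uhu\in J$. Now $uhu=a_ig(b_jh)(ea_i)gb_j$, so $b_jh$ and $ea_i$ lie in $eSe\cap J=G$. Thus $\phi(a_igb_j)=0$ unless $i$ and $j$ are good.

For good $i$ and $j$ we have $uh=a_ig$ and $hu=hea_igb_j=hgb_j$. So $\delta_t(u)=1$ if and only if $a_igt=t$ and $thgb_j=t$. Multiplying the first equation on the left by $e$ shows that it is equivalent to the pair $gt=t$, $a_it=t$. Multiplying the second on the right by $h$ shows that it is equivalent to the pair $thg=th$, $thb_j=t$. Put
\[
G_t=\{g\in G:gt=t\textup{ and }thg=th\}.
\]
This set contains $e$ and is closed under products, so it is a subgroup of $G$. Let $\alpha_i$ and $\beta_j$ be the indicators of the conditions $a_it=t$ and $thb_j=t$. Then (\ref{EqTop}) equals
\[
\sum_{g\in G_t}\sum_{i,j}\alpha_i\,\phi(a_igb_j)\,\beta_j.
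\]

{\em Step 4: evaluation.} Let $m=m(J)$, so that $m^2|G|\leq n$. By Lemma \ref{LemClass}(a), at most $r$ elements of $J$ have $i>m$ or $j>m$, and we add their terms directly. What is left is
\begin{equation}\label{EqSquare}
\sum_{g\in G_t}\alpha^T\Phi_g\,\beta,\qquad\textup{where }\Phi_g=\big(\phi(a_igb_j)\big)_{i,j\leq m}
\end{equation}
and $\alpha,\beta\in\C^m$ depend on $t$.

Consider first the elements $t$ with $|G_t|\leq\sqrt{|G|}$. Apply Lemma \ref{LemForms} to each $\Phi_g$, for all of these $t$ together. The cost is $O(|G|m^\theta)=O(n^{\theta/2})$ once, plus $O(\sqrt{|G|}\,m^{\theta-1})=O(n^{(\theta-1)/2})$ for each $t$.

For the remaining $t$ the index of $G_t$ is less than $\sqrt{|G|}$. The indicator function of $G_t$ is a matrix entry of the permutation representation on $G/G_t$. It therefore has the form $\sum_kx_k^T\sigma_k(g)y_k$, where the $\sigma_k$ are irreducible and $\sum_kd_{\sigma_k}<\sqrt{|G|}$. So (\ref{EqSquare}) equals
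\[
\sum_k(\alpha\otimes x_k)^T\,\Phi^{\sigma_k}\,(\beta\otimes y_k),\qquad\textup{where }\Phi^\sigma=\sum_{g\in G}\Phi_g\otimes\sigma(g).
\]
All of the matrices $\Phi^\sigma$ are obtained from $m^2$ Fourier transforms on $G$, in $O(m^2|G|^{\theta/2})=O(n^{\theta/2})$ operations. Apply Lemma \ref{LemForms} to each of them. The cost is $O(\sum_\sigma(md_\sigma)^\theta)=O(n^{\theta/2})$ once, plus, for each $t$, a constant times
\[
\sum_k(md_{\sigma_k})^{\theta-1}\leq\big(m\sqrt{|G|}\big)^{\theta-1}\leq n^{(\theta-1)/2}.
\]

Altogether we spend $O(n^{\theta/2})$ operations on each of the $O(\sqrt n)$ elements of $Z$, and $O(\tau+r+n^{(\theta-1)/2})$ on each regular $t$. Since $\theta>2$, this is the stated bound.
\end{proof}

\subsection{From the hierarchical transform to the Fourier transform}

For an inverse semigroup, the hierarchical transform gives the coefficients of $f$ in the groupoid basis, and only group transforms remain to be done. In general a correction is needed, even when $\C S$ is semisimple.

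\begin{ex}\label{ExFive}
Let $E_{ij}$ denote the $2\times2$ matrix units, and let $C_1=E_{11}+E_{12}$ and $C_2=E_{21}+E_{22}$. Then
\[
Q=\{0,C_1,C_2,E_{12},E_{22}\}
\]
is a semigroup that spans $M_2(\C)$, and $C_iC_j=C_i$. It is regular, because $E_{12}C_2E_{12}=E_{12}$ and the other elements are idempotent. Let $S$ be $Q$ together with the identity matrix $I$. The trivial representation, the determinant, and the inclusion in $M_2(\C)$ show that $\C S$ is semisimple. Take $h_t=I$ for idempotent $t$ and $h_t=C_2$ for $t=E_{12}$. At $t=C_1,C_2,E_{12},E_{22}$ the values $\delta_t(I)$ are $1,1,0,1$. The coefficients of the matrix $I$ in this basis of $M_2(\C)$ are $1,0,-1,1$.
\end{ex}

Lemma \ref{LemTensor} lets us compute the correction from Fourier coefficients that are already known.

\begin{thm}\label{ThmFFT}
Let $S$ be any semigroup with $n$ elements, and let $r=\dim\rad\C S$. The Fourier transform on $S$, for any choice of $\Y$, can be computed in $O(n^\kappa+nr)$ operations.
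\end{thm}

\begin{proof}
In $O(n+nr)$ operations replace $f$ by its component in $\A$. This does not change its Fourier transform. Next compute all of the $\delta_t(f)$ by Theorem \ref{ThmHierarchical}. This is within our bound, since $\theta\leq5/2$ gives $(\theta+1)/2\leq\kappa$.

Write $f=\sum_Kf_K$ with $f_K\in\bigoplus_{\rho\in\Y_K}\A_\rho$. By Lemma \ref{LemSupport}, $f_K\in\C I_K$. Let $K$ be regular and let $t\in K$. By Lemma \ref{LemTriangular}, $\delta_t(f_K)=f_K(t)$, and $\delta_t(f_{K'})=0$ unless $K\leq_\gJ K'$. Applying Lemma \ref{LemTensor} to $\sum_{K'>_\gJ K}f_{K'}$ gives
\begin{equation}\label{EqCorrection}
f_K(t)=\delta_t(f)-\sum_ix_i^T\hat f(\rho_i)y_i.
\end{equation}
Here $\rho_i$, $x_i$, and $y_i$ depend on $t$, the sum includes only those $\rho_i$ whose apex is strictly above $K$, and $\sum_id_{\rho_i}\leq w(K)$. Moreover, each $\rho\in\Y_K$ vanishes on $I_K\setminus K$, so
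\begin{equation}\label{EqTopPart}
\hat f(\rho)=\rho(f_K)=\sum_{t\in K}f_K(t)\rho(t)\qquad\textup{for }\rho\in\Y_K.
\end{equation}

Let $W\geq1$, and call a regular class $K$ {\em narrow} if $w(K)\leq W$. We go through the regular classes in $\prec$-decreasing order. If $K$ is not narrow, we compute $\hat f(\rho)$ for $\rho\in\Y_K$ by Lemma \ref{LemClass}(d). If $K$ is narrow, we use (\ref{EqCorrection}), and then (\ref{EqTopPart}) and Lemma \ref{LemClass}(b). In either case, as soon as $\hat f(\rho)$ is known we use Lemma \ref{LemForms} to evaluate all of the terms in (\ref{EqCorrection}) that involve $\rho$, for all $t$ in narrow classes. These classes come later in the order, so every term is ready when it is needed.

By (\ref{EqWidth}), the uses of Lemma \ref{LemClass} cost $O(n^2/\sqrt W+n^{3/2})$ in total. Let $N_\rho$ be the number of terms that involve $\rho$. Then $\sum_\rho N_\rho d_\rho\leq nW$, and $d_\rho\leq\sqrt n$. The cost of evaluating and subtracting the terms is at most a constant times
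\[
n+\sum_\rho\left(d_\rho^\theta+N_\rho d_\rho^{\theta-1}\right)\leq n+n^{\theta/2}+nW\cdot n^{(\theta-2)/2}=O(Wn^{\theta/2}).
\]
For $W=n^{(4-\theta)/3}$, both $n^2/\sqrt W$ and $Wn^{\theta/2}$ equal $n^\kappa$.
\end{proof}

\subsection{Inversion and convolution}

For groups, a fast transform yields a fast inverse by transposition. As noted in \cite{MalInversion}, that argument does not carry over even to inverse semigroups. We use instead the fact that Theorem \ref{ThmFFT} applies to every Rees quotient of an ideal of $S$.

\begin{thm}\label{ThmInversion}
Let $S$ be any semigroup with $n$ elements, and let $r=\dim\rad\C S$. The inverse Fourier transform $\bigoplus_\rho M_{d_\rho}(\C)\rightarrow\A$ and the convolution of two elements of $\C S$ can each be computed in $O(n^\kappa+nr)$ operations.
\end{thm}

\begin{proof}
Let $T$ be the union of an interval of $\gJ$-classes in the order $\prec$. Put $\Y_T=\bigcup_{K\subseteq T}\Y_K$ and $r_T=\sum_{K\subseteq T}r_K$, and consider the map
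\[
F_T:\C T\rightarrow\bigoplus_{\rho\in\Y_T}M_{d_\rho}(\C),\qquad f\mapsto\big(\hat f(\rho)\big)_\rho.
\]
A representation with apex $K$ vanishes on all classes that precede $K$. So $F_T$ is block triangular, and it is onto by Lemma \ref{LemClass}(c).

Initial segments of $\prec$ are ideals. Hence $S_T=T\cup\{0\}$ is a semigroup if products that leave $T$ are set equal to $0$, and the members of $\Y_T$ give representations of $S_T$. Since $F_T$ is onto, they are irreducible and inequivalent, and $\dim\rad\C S_T\leq r_T+1$. By Theorem \ref{ThmFFT}, $F_T$ can be computed in $O(|T|^\kappa+|T|r_T)$ operations.

We solve $F_T(f)=X$ recursively. Choose a class $K\subseteq T$ such that the union $T^-$ of the earlier classes of $T$ and the union $T^+$ of the later ones each have at most $|T|/2$ elements. Find $f^+\in\C T^+$ that matches $X$ on $\Y_{T^+}$, and subtract $F_T(f^+)$ from $X$. Use Lemma \ref{LemClass}(c) to find $f^0\in\C K$ that matches the new $X$ on $\Y_K$, taking $f^0=0$ if $K$ is not regular, and subtract $F_T(f^0)$. Finally, find $f^-\in\C T^-$ that matches what remains on $\Y_{T^-}$. By triangularity, $f=f^++f^0+f^-$ is a solution.

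Start with $T=S$. The intervals at depth $i$ of the recursion are disjoint and have at most $2^{-i}n$ elements each, so the work at that depth is
\[
O\left(n(2^{-i}n)^{\kappa-1}+2^{-i}nr\right).
\]
The sum over $i$ is $O(n^\kappa+nr)$. The component of the solution in $\A$ is the inverse Fourier transform of $X$.

For convolution, extend a basis of $\A$ to a basis of $\C S$ using a set $B$ of $r$ elements of $S$. Write $f=f_0+f_1$ and $g=g_0+g_1$ with $f_0,g_0\in\A$ and $f_1,g_1\in\C B$. Then
\[
fg=f_0g_0+f_1g+f_0g_1.
\]
The last two products take $O(nr)$ operations directly. The first lies in $\A$, so it is obtained from two Fourier transforms, $O(\sum_\rho d_\rho^\theta)=O(n^{\theta/2})$ operations to multiply the blocks, and one inverse transform.
\end{proof}

When $\C S$ is semisimple, it follows that the projection of a dataset onto any given sum of isotypic components can be computed in $O(n^\kappa)$ operations. In general, appending the $r$ coordinates of the radical component of $f$ to its Fourier transform gives an invertible change of basis, which costs $O(n^\kappa+nr)$ in either direction.

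\subsection{Two classes with exponent \texorpdfstring{$3/2$}{3/2}}

\begin{thm}\label{ThmThreeHalves}
Let $n\geq2$. The bound in Theorems \ref{ThmFFT} and \ref{ThmInversion} can be replaced by
\begin{enumerate}
\item[(a)] $O(n^{3/2}\log n+nr)$, if every regular $\gL$-class and $\gR$-class of $S$ has at most $n^{1/6}$ elements, and by
\item[(b)] $O(n^{3/2})$, if $S$ is an inverse semigroup.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), suppose the regular $\gL$- and $\gR$-classes have at most $\ell$ elements. Then $|K|\leq w(K)\leq\ell^2$ for each regular $K$, and $d_\rho\leq\ell$ by Lemma \ref{LemClass}(a). In the proof of Theorem \ref{ThmHierarchical}, compute (\ref{EqTop}) term by term. In the proof of Theorem \ref{ThmFFT}, take $W=\ell^2$, so that every regular class is narrow, and evaluate the terms of (\ref{EqCorrection}) directly, in $O(\sum_\rho N_\rho d_\rho^2)=O(n\ell^3)$ operations. The Fourier transform then costs $O(n^{3/2}\log n+n\ell^3+nr)$. The semigroups $S_T$ satisfy the same bound $\ell$, and the recursion in Theorem \ref{ThmInversion} has depth $O(\log n)$. So inversion and convolution cost $O(n^{3/2}\log n+n\ell^3\log n+nr)$. Now take $\ell=n^{1/6}$.

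For (b), the Fourier transform is treated in Appendix \ref{AppInverse}. The semigroups $S_T$ are again inverse and $r=0$, so the proof of Theorem \ref{ThmInversion} applies with $3/2$ in place of $\kappa$.
\end{proof}

\section{Lower bounds}
\label{SecLower}

We now show that neither the term $nr$ nor a term of order $n^{3/2}$ can be avoided, apart from a logarithmic factor. We use the theorem of R\'onyai, Babai, and Ganapathy \cite{RBG} that $k$ polynomials of degree at most $D$ in $v$ variables over a field have at most $\binom{kD+v}{v}$ zero patterns. A zero pattern is the set of polynomials that vanish at a given point.

\begin{lem}\label{LemCount}
Let $2\leq n\leq L\leq n^2$ and $a,b\leq n$. The number of $a\times b$ matrices $M$ with entries in $\{0,1\}$ for which $x\mapsto Mx$ can be computed in at most $L$ operations is at most $n^{O(L)}$.
\end{lem}

\begin{proof}
Replace each polynomial computed by the program with its homogeneous part of degree one. The outputs are unchanged. Each step, including a multiplication, now has the form $\alpha y+\beta z$, where $\alpha$ and $\beta$ are constants and $y$ and $z$ are inputs or earlier results. We may assume there are exactly $L$ steps. There are at most $(n+L+1)^{2L+n}$ ways to choose the arguments of the steps and the outputs. For each choice, the entries of $M$ are polynomials of degree at most $L$ in the $2L$ constants. A $0$--$1$ matrix is determined by its zero pattern, so each choice yields at most $\binom{n^2L+2L}{2L}=n^{O(L)}$ such matrices.
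\end{proof}

\begin{thm}\label{ThmLower}
There is a constant $c>0$ such that, for all large $n$ and all $0\leq r\leq n$, some regular semigroup $S$ with $|S|\leq n$ and $\dim\rad\C S\leq r$ has the following property. Convolution in $\C S$ and the Fourier transform on $S$, for every choice of $\Y$, each require at least
\[
c\,\frac{n^{3/2}+nr}{\log n}
\]
operations. If $r\leq\sqrt n$, then $S$ can be taken to be a semilattice.
\end{thm}

\begin{proof}
In each of two cases we give a family of $2^{\Omega(n^{3/2}+nr)}$ matrices $M$ of a fixed size, with entries in $\{0,1\}$, and a semigroup for each $M$. Any program for convolution or for the Fourier transform on this semigroup will compute $x\mapsto Mx$ once some inputs are set to constants and $O(n)$ operations are added. The theorem then follows from Lemma \ref{LemCount}.

Suppose $r\leq\sqrt n$. We use a family of the kind that Klotz and Lucht \cite{KL} used to count lattices. Choose a prime $p$ with $\sqrt n/4\leq p\leq\sqrt n/2$. The $p^2$ nonvertical lines in $\mathbb F_p^2$ have $p^3$ incidences with the points. Choose any subset of these incidences, and let $M$ be its point-by-line matrix. For each line $l$, let $X_l$ consist of a new symbol for $l$ and the points chosen on $l$. The sets $X_l$, the one-point sets $\{z\}$ for $z\in\mathbb F_p^2$, and the empty set form a semilattice $S$ under intersection, since two lines share at most one point. It has $2p^2+1\leq n$ elements, and its algebra is semisimple. Let $f=\sum_lx_lX_l$. The entry of $Mx$ at $z$ is the value at $f$ of the one-dimensional representation that tests whether a set contains $z$. It is also the coefficient of $\{z\}$ in $f\cdot\sum_y\{y\}$.

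Now suppose $r>\sqrt n$. Let $k=\lfloor n/10\rfloor$ and $b=\lfloor r/2\rfloor$, and let $M$ be a $k\times b$ matrix with entries in $\{0,1\}$ and distinct columns. For large $n$ there are at least $2^{(k-1)b}$ of these. Let $Q$ be as in Example \ref{ExFive}. For $j\leq b$ define $s_j\in Q^k$ by letting its $i$th coordinate be $C_1$ if $M_{ij}=1$ and $C_2$ if $M_{ij}=0$. Let $S\subseteq Q^k$ consist of the $s_j$ and the $4k+1$ tuples with at most one nonzero coordinate. The latter form a regular ideal of $Q^k$, and $s_js_{j'}=s_j$. So $S$ is a regular semigroup with $4k+1+b\leq n$ elements. The coordinate projections $\rho_i:S\rightarrow M_2(\C)$ are irreducible and inequivalent, so $\dim\rad\C S\leq b+1\leq r$.

Let $f=\sum_jx_js_j$. The $i$th entry of $Mx$ is the $(1,1)$ entry of $\hat f(\rho_i)$, and passing from any equivalent representations to the $\rho_i$ takes $O(k)$ operations. Finally, let $e_i$ be the tuple with $C_1$ in position $i$ and zeros elsewhere. The $i$th entry of $Mx$ is the coefficient of $e_i$ in $f\cdot(e_1+\cdots+e_k)$.
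\end{proof}

Semilattices belong to both classes in Theorem \ref{ThmThreeHalves}, so the exponent $3/2$ there is optimal. In particular, the bounds of the form $O(n\log^cn)$ known for the rook monoid and its relatives \cite{MalFFT,MalInversion} do not extend to all inverse semigroups.

\section{Concluding remarks and open questions}
\label{SecConclusion}

For $r\geq n^{0.729}$, the worst-case cost of the Fourier transform and of convolution lies between constant multiples of $nr/\log n$ and $nr$. The main question left open is whether $O(n^{3/2+\epsilon}+nr)$ operations suffice for every finite semigroup. Our method would give the exponent $5/3$ if $\omega$ were $2$, so progress on matrix multiplication cannot settle this. The loss comes from the correction (\ref{EqCorrection}) for classes of intermediate width. Can the associates be chosen so that the corrections for different elements of a class share most of their work?

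Our bounds describe the worst case. When $r$ is comparable to $n$, as it is for the full transformation monoids, Theorem \ref{ThmFFT} does not improve on the direct computation, and any improvement must use more about $S$ than the dimension of its radical. We have also ignored the cost of constructing the programs and their numerical stability. Both would matter in applications to data.

\appendix

\section{Fourier transforms at a single class}
\label{AppClass}

\begin{proof}[Proof of Lemma \ref{LemClass}]
We use the notation of (F3). Let $\rho\in\Y_K$ correspond to $\sigma$. Factor $\rho(e)=UV$, where $U$ has $d_\sigma$ columns, $VU=I$, and $\sigma(g)=V\rho(g)U$ for $g\in G$. Put $A_i=\rho(a_i)U$ and $B_j=V\rho(b_j)$, so that $\rho(a_igb_j)=A_i\sigma(g)B_j$. Let $A$ be the block row $(A_1,\ldots,A_p)$, and let $B$ be the block column of the $B_j$. For $f\in\C K$ we then have
\begin{equation}\label{EqSandwich}
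\hat f(\rho)=Af^\sigma B,\qquad\textup{where }f^\sigma=\Big(\sum_{g\in G}f(a_igb_j)\sigma(g)\Big)_{i\leq p,\,j\leq q}.
\end{equation}
By Lemma \ref{LemSupport}, $\rho(\C I_K)=M_{d_\rho}(\C)$. Since $\rho$ vanishes on $I_K\setminus K$, also $\rho(\C K)=M_{d_\rho}(\C)$. Hence $A$ and $B$ have rank $d_\rho$. This gives $d_\rho\leq md_\sigma$, and (a) follows from Theorem \ref{ThmCMP} and $\sum_\sigma d_\sigma^2=|G|$. Choose $A^+$ and $B^+$ with $AA^+=I=B^+B$.

The map $f\mapsto(f^\sigma)_\sigma$ consists of $pq$ Fourier transforms on $G$, so it and its inverse cost $O(pq|G|^{3/2})=O(|K|^{3/2})$. The products $Af^\sigma B$ and $A^+X_\rho B^+$ take $O(d_\rho\,pq\,d_\sigma^2)$ operations by the usual method. As $d_\rho\leq\sqrt{|K|}$, the sum over $\sigma$ is $O(|K|^{3/2})$. Now (b) follows from (\ref{EqSandwich}), and (c) follows by taking $f^\sigma=A^+X_\rho B^+$.

For (d), assume by symmetry that $p\leq q$. Compute $fa_1,\ldots,fa_p$ in $O(np)$ operations. By (F1), each product $sa_i$ either lies in $L_e$ or lies strictly below $K$, where $\rho$ vanishes. Therefore
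\[
\hat f(\rho)A_i=\sum_{j=1}^pA_j\Psi^\sigma_{ji},\qquad\textup{where }\Psi^\sigma_{ji}=\sum_{g\in G}(fa_i)(a_jg)\,\sigma(g).
\]
So $\hat f(\rho)=A\Psi^\sigma A^+$. The $p^2$ group transforms and the matrix products cost $O(|K|^{3/2})$, as before.
\end{proof}

\section{The Fourier transform on a finite inverse semigroup}
\label{AppInverse}

Let $S$ be an inverse semigroup, and let $\dom s=s^{-1}s$. The idempotents form a semilattice $E$, and $t\leq s$ if and only if $t=s\dom t$. By \cite{Steinberg,MalFFT}, the Fourier transform is obtained from the sums $\zeta(t)=\sum_{s\geq t}f(s)$ by one group transform for each $\gH$-class. These transforms, and a change of basis to any given $\Y$, cost $O(n^{3/2})$. To complete the proof of Theorem \ref{ThmThreeHalves}(b), we compute $\zeta$ in $O(n^{3/2})$ operations, using a weighted form of the block decomposition in \cite{MSS}.

Give $e\in E$ the weight $|L_e|$, so that the total weight is $n$. Start with $E'=E$. As long as there is an $h\in E'$ for which $B=\{e\in E':e\leq h\}$ has weight greater than $\sqrt n$, choose a minimal such $h$, record the block $(B,h)$, and remove $B$ from $E'$. There are at most $\sqrt n$ blocks, and $E'$ is closed upward at every stage. If $\dom t$ lies in the final $E'$ and $s\geq t$, then $\dom s\in E'$, and each such $s$ lies above at most $\sqrt n$ such $t$. These values $\zeta(t)$ cost $O(n^{3/2})$ directly.

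For each block $(B,h)$ compute $fh$, at a total cost of $O(n^{3/2})$. If $\dom t\in B$, then $s\geq t$ if and only if $sh\geq t$. So $\zeta(t)=\sum_{u\geq t}(fh)(u)$, and every $u$ that contributes has $\dom u\in B$. If $\dom u\neq h$, then by the minimality of $h$ at most $\sqrt n$ elements $t\leq u$ have $\dom t\in B$. Each $u$ belongs to at most one block, so these terms cost $O(n^{3/2})$ in total.

It remains to handle $u\in L_h$. Write $u=a_ig$ with $i\leq p$ and $g\in G=H_h$, as in (F3). Here $p=q$, so $p\sqrt{|G|}\leq\sqrt n$. For $e\in B$, let $k$ be the index of the subgroup $G^e=\{g\in G:ge=e\}$. Then $k=|Ge|\leq|L_e|$. For each $i$ and each coset $gG^e$, we must add to $\zeta(a_ige)$ the sum over that coset of the function $\phi_i(x)=(fh)(a_ix)$ on $G$.

For fixed $i$ and $e$, the $k$ coset sums take $O(|G|)$ operations directly. They are also the coordinates of $\phi_i$ applied to the trivial coset in the permutation module $\C[G/G^e]$. If $\hat\phi_i$ is known, we can compute this vector in $O(k^2)$ operations, by working in a basis adapted to the irreducible summands and then changing basis. The cheaper method takes $O(k\sqrt{|G|})$ operations. Summing over $i$ gives $O(\sqrt n\,|L_e|)$ for each $e$, and the transforms $\hat\phi_i$ cost $O(p|G|^{3/2})=O(\sqrt n\,|L_h|)$ for each block. Both totals are $O(n^{3/2})$.

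\end{document}
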